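# Off-policy Function Estimation by Elimination: A Short Proof of the Huang–Jiang Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Jiang showed that regularized marginalized importance sampling (MIS) learns a policy's value function under a distribution of the user's choice, provided that the two function classes are realizable. Their proof combines a saddle-point argument, a convexity lemma in function space, uniform convergence of the loss, and a five-term error decomposition. We prove the same theorem, with the same estimator, assumptions and constants, in three short steps and with no helper lemmas. An inaccurate candidate can be selected only if a certain sample average is nonpositive. The mean of this average is a first-order Taylor remainder of the regularizer, so Hoeffding's inequality rules the candidate out. The argument also gives their guarantee for weight functions. A one-state example shows that the resulting $n^{-1/4}$ rate cannot be improved for the value-function estimator.

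## 1 Introduction

Off-policy evaluation uses logged data to answer questions about a policy that did not collect it. One may ask for a single number, the policy's return, or for its entire value function $q^\pi$. MIS methods handle the first task by playing a value-function class $\mathcal Q$ against a discriminator class $\mathcal W$ [UHJ20]. Huang and Jiang [HJ22] showed that adding a strongly convex regularizer handles the second. Informally, if $\mathcal Q$ contains $q^\pi$ and $\mathcal W$ contains one particular function $w_f^*$, their estimator satisfies
$$\|\widehat q-q^\pi\|_{2,\nu}\lesssim\Big(\frac{\log(|\mathcal Q||\mathcal W|/\delta)}{n}\Big)^{1/4}$$
for a user-specified distribution $\nu$.

Their analysis bounds the population loss of the learned function. Since $\widehat q$ and the discriminators that respond to it depend on the data, the proof travels from the population loss to the empirical loss and back, and then converts the excess loss into a distance. This raises two questions:

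1. *Can the guarantee be proved directly, without the round trip between the two losses?*
2. *Can this be done at no cost in assumptions, constants or rate?*

The answer to both is yes. We fix an inaccurate candidate before seeing the data and ask what must happen for the estimator to select it. Every expectation is then taken at fixed functions, and the only one we need can be computed exactly. The complete proof is in Appendix A.1.

## 2 Related Works

**Regularized MIS.** Regularized objectives are standard in the DICE family of estimators [NCDL19, YNDLS20]. The estimators studied here and both guarantees are due to [HJ22]: our Theorems 1 and 3 are their Theorems 2 and 6. Their proof adapts the analysis of PRO-RL [ZHHJL22] and is the simplest earlier proof that we know of. We keep two of its five comparisons, namely those that restate the definition of the estimator. Section 6 compares the arguments.

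**Instrumental variables.** [BKMNSU23] prove a closely related $n^{-1/4}$ bound for a quadratically penalized minimax estimator. Their analysis also characterizes the saddle points and controls the error by a two-sided uniform deviation over both classes.

**Bregman divergences and elimination.** The two ideas that we combine are classical. Under linear constraints, the Lagrangian gap equals a Bregman divergence of the regularizer; see [MMRV22, Appendix B.2], and [BO04] for the use of this divergence in error estimates. Discarding bad hypotheses one at a time is the Occam argument of [BEHW87]. Our contribution is to apply this argument to the *empirical* Lagrangian gap, which makes the intermediate results of the earlier analyses unnecessary. The only result we invoke is Hoeffding's inequality.

## 3 Preliminaries

We use the setting of [HJ22]. An MDP has finite state and action spaces $\mathcal S,\mathcal A$, transition kernel $P$, reward distributions $R(\cdot|s,a)$ on $[0,1]$, discount $\gamma\in[0,1)$, and initial distribution $\mu_0$. For a target policy $\pi$, write
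$$q(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}[q(s,a)],\qquad (P^\pi q)(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}[q(s',\pi)].$$
The matrix $P^\pi$ is stochastic, so $A:=I-\gamma P^\pi$ is invertible. With $\bar r$ denoting the mean reward, the Bellman equation reads $Aq^\pi=\bar r$.

The data are $n$ i.i.d. tuples $(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)\sim d^D$, $r_i\sim R(\cdot|s_i,a_i)$ and $s_i'\sim P(\cdot|s_i,a_i)$, where $d^D>0$ everywhere. The weight function is $w^\pi=d^\pi/d^D$. Here the discounted occupancy $d^\pi$ solves the flow equation $A^\top d^\pi=(1-\gamma)\mu_0^\pi$, with $\mu_0^\pi(s,a)=\mu_0(s)\pi(a|s)$.

**Function approximation.** $\mathcal Q$ and $\mathcal W$ are finite classes of real functions on $\mathcal S\times\mathcal A$. Ties in the estimators may be broken arbitrarily.

**Additional notation.** We write $\|u\|_{2,\nu}^2=\mathbb E_\nu[u^2]$, and use $\circ$ and $/$ for entrywise products and quotients. Given scalar functions $f=\{f_{s,a}\}$, the symbol $f(q)$ denotes $(s,a)\mapsto f_{s,a}(q(s,a))$, and similarly for $f'(q)$. Throughout, $\delta\in(0,1)$.

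**Hoeffding's inequality [Hoe63].** If $X$ is the average of $n$ independent random variables with values in $[-b,b]$, then for every $p\in(0,1)$,
$$\mathbb P\Big(X<\mathbb E X-b\sqrt{2\log(1/p)/n}\Big)\le p.\tag{1}$$

## 4 Value-function Estimation

We first recall the estimator, then state its guarantee and discuss the rate. Proofs are in Appendix A.

### 4.1 Estimator

Given a distribution $\nu$ on $\mathcal S\times\mathcal A$ and differentiable regularizers $f_{s,a}:\mathbb R\to\mathbb R$, the estimator is $\widehat q\in\arg\min_{q\in\mathcal Q}\max_{w\in\mathcal W}\widehat L(q,w)$, where
$$\widehat L(q,w)=\mathbb E_\nu[f(q)]+\frac1n\sum_{i=1}^n w(s_i,a_i)\big(r_i+\gamma q(s_i',\pi)-q(s_i,a_i)\big).$$
Given $(s_i,a_i)$, the residual in parentheses has mean $\bar r-Aq=-A(q-q^\pi)$, evaluated at $(s_i,a_i)$. For fixed $q$ and $w$, the population loss is therefore
$$L(q,w):=\mathbb E\,\widehat L(q,w)=\mathbb E_\nu[f(q)]-\mathbb E_{d^D}\big[w\cdot A(q-q^\pi)\big].\tag{2}$$

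The function $w_f^*$ is the discriminator for which the gradient of $L(\cdot,w_f^*)$ vanishes at $q^\pi$:
$$\mathbb E_{d^D}[w_f^*\cdot Au]=\mathbb E_\nu[f'(q^\pi)\,u]\qquad\text{for all }u\in\mathbb R^{\mathcal S\times\mathcal A}.\tag{3}$$
In matrix form this says $A^\top(d^D\circ w_f^*)=\nu\circ f'(q^\pi)$, which has exactly one solution. In [HJ22], $w_f^*$ is introduced through a saddle point $(q^\pi,w_f^*)$ of $L$ over all functions. That is the same function, because a gradient vanishes at a minimizer.

**Intuition for elimination.** To be selected, a candidate $q$ must score no higher against $w_f^*$ than $q^\pi$ scores against some $w\in\mathcal W$. On average the choice of $w$ is irrelevant, because $q^\pi$ has no Bellman error. Meanwhile, $w_f^*$ cancels exactly the first-order change in the regularizer. What remains is curvature, which always counts against $q$.

### 4.2 Finite-sample Guarantees

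**Assumption 1 (Strong convexity).** There is $M>0$ such that each $f_{s,a}$ is differentiable and $M$-strongly convex:
$$f_{s,a}(y)-f_{s,a}(x)-f_{s,a}'(x)(y-x)\ge\tfrac M2(y-x)^2\qquad\text{for all }x,y\in\mathbb R.$$

**Assumption 2 (Realizability).** $q^\pi\in\mathcal Q$ and $w_f^*\in\mathcal W$.

**Assumption 3 (Boundedness).** $\|q\|_\infty\le C_{\mathcal Q}$ for all $q\in\mathcal Q$, and $\|w\|_\infty\le C_{\mathcal W}$ for all $w\in\mathcal W$.

These are the assumptions of [HJ22], except that we do not need $f$ to be nonnegative.

**Theorem 1** ([HJ22, Theorem 2]). *Under Assumptions 1–3, with probability at least $1-\delta$,*
$$\|\widehat q-q^\pi\|_{2,\nu}\le2\sqrt{\frac{\epsilon}{M}},$$
*where*
$$\epsilon=B\sqrt{\frac{2\log(2|\mathcal W||\mathcal Q|/\delta)}{n}},\qquad B=C_{\mathcal W}+(1+\gamma)C_{\mathcal W}C_{\mathcal Q}.$$

### 4.3 On the Slow Rate

[HJ22] leave open whether the $n^{-1/4}$ rate can be improved. The elimination argument suggests why it cannot be for this estimator. A candidate at distance $h$ trails $q^\pi$ by order $h^2$ on average, while a second discriminator can add noise of order $n^{-1/2}$ to the comparison. This already happens with a single state.

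**Proposition 2.** *For every sufficiently large $n$, there is an instance satisfying Assumptions 1–3 with $M=C_{\mathcal Q}=C_{\mathcal W}=1$ and $|\mathcal Q|=|\mathcal W|=2$, on which*
$$\mathbb P\Big(\|\widehat q-q^\pi\|_{2,\nu}=\tfrac12n^{-1/4}\Big)\ge0.3.$$

The proposition plays no role in the proof of Theorem 1. It does not exclude faster rates for other estimators or under further assumptions.

## 5 Weight-function Estimation

To learn $w^\pi$ under a distribution $\eta$, the two classes exchange roles. The classes and the regularizer may differ from those of Section 4. Given $n_0$ additional i.i.d. states $s_{0,j}\sim\mu_0$, the estimator is $\widehat w\in\arg\min_{w\in\mathcal W}\max_{q\in\mathcal Q}\widehat L^w(q,w)$, where
$$\widehat L^w(q,w)=\mathbb E_\eta[f(w)]+\frac{1-\gamma}{n_0}\sum_{j=1}^{n_0}q(s_{0,j},\pi)+\frac1n\sum_{i=1}^n w(s_i,a_i)\big(\gamma q(s_i',\pi)-q(s_i,a_i)\big).$$
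The flow equation gives $(1-\gamma)\mathbb E_{\mu_0^\pi}[q]=\mathbb E_{d^D}[w^\pi\cdot Aq]$, so
$$\mathbb E\,\widehat L^w(q,w)=\mathbb E_\eta[f(w)]-\mathbb E_{d^D}\big[(w-w^\pi)\cdot Aq\big].\tag{4}$$
The dual solution $q_f^*$ is the unique $q$ for which the $w$-gradient of (4) vanishes at $w^\pi$:
$$d^D\circ Aq_f^*=\eta\circ f'(w^\pi).\tag{5}$$

**Assumption 4 (Realizability).** $w^\pi\in\mathcal W$ and $q_f^*\in\mathcal Q$.

**Theorem 3** ([HJ22, Theorem 6]). *Under Assumptions 1, 3 and 4, with probability at least $1-\delta$,*
$$\|\widehat w-w^\pi\|_{2,\eta}\le2\sqrt{\frac{\epsilon_1+\epsilon_0}{M}},$$
*where*
$$\epsilon_1=(1+\gamma)C_{\mathcal W}C_{\mathcal Q}\sqrt{\frac{2\log(4|\mathcal Q||\mathcal W|/\delta)}{n}},\qquad \epsilon_0=(1-\gamma)C_{\mathcal Q}\sqrt{\frac{2\log(4|\mathcal Q|/\delta)}{n_0}}.$$

This is the sharper form given in the appendix of [HJ22]; the version in their main text has an additional nonnegative term. The proof is in Appendix B.

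## 6 Discussion and Conclusion

Both proofs of Theorem 1 rest on the curvature of $f$, the optimality of $\widehat q$, and Hoeffding's inequality with a union bound. The difference is in what has to be built to connect them.

| Component in [HJ22] | In the present proof |
|---|---|
| Strong duality and KKT conditions (their Lemma 3) | Only the linear equation (3) is used |
| Strong convexity in function space (their Lemma 7), then quadratic growth around the minimizer | Assumption 1 is applied pointwise |
| Two-sided uniform convergence of the loss (their Lemma 8), used twice | One lower-tail bound for each pair $(q,w)$ |
| Five-term decomposition through two data-dependent best responses (their Lemma 9) | No decomposition; $L$ is never evaluated at a random function |

The direct argument also identifies how the estimator fails: a bad candidate wins one noisy comparison with $q^\pi$. The instance in Proposition 2 is built from a single such comparison.

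## References

[BEHW87] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters* 24(6):377–380, 1987.

[BKMNSU23] A. Bennett, N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara. Minimax instrumental variable regression and $L_2$ convergence guarantees without identification or closedness. *COLT*, 2023. arXiv:2302.05404.

[BO04] M. Burger and S. Osher. Convergence rates of convex variational regularization. *Inverse Problems* 20(5):1411–1421, 2004.

[HJ22] A. Huang and N. Jiang. Beyond the return: Off-policy function estimation under user-specified error-measuring distributions. *NeurIPS*, 2022. arXiv:2210.15543.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30, 1963.

[MMRV22] C. Molinari, M. Massias, L. Rosasco, and S. Villa. Iterative regularization for low complexity regularizers. arXiv:2202.00420, 2022.

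[NCDL19] O. Nachum, Y. Chow, B. Dai, and L. Li. DualDICE: Behavior-agnostic estimation of discounted stationary distribution corrections. *NeurIPS*, 2019.

[UHJ20] M. Uehara, J. Huang, and N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. *ICML*, 2020.

[YNDLS20] M. Yang, O. Nachum, B. Dai, L. Li, and D. Schuurmans. Off-policy evaluation via the regularized Lagrangian. *NeurIPS*, 2020.

[ZHHJL22] W. Zhan, B. Huang, A. Huang, N. Jiang, and J. D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. *COLT*, 2022. arXiv:2202.04634.

## A Proofs for Section 4

### A.1 Proof of Theorem 1

Call $q\in\mathcal Q$ *bad* if $\|q-q^\pi\|_{2,\nu}^2>4\epsilon/M$. Fix a bad $q$ and any $w\in\mathcal W$, and set
$$G(q,w)=\widehat L(q,w_f^*)-\widehat L(q^\pi,w).$$

*Its mean is large.* By (2), then (3) with $u=q-q^\pi$, and then Assumption 1,
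$$\mathbb E\,G(q,w)=\mathbb E_\nu\big[f(q)-f(q^\pi)-f'(q^\pi)(q-q^\pi)\big]\ge\tfrac M2\|q-q^\pi\|_{2,\nu}^2>2\epsilon.$$

*It is rarely nonpositive.* Each summand in $\widehat L$ has absolute value at most $B$. Thus $G(q,w)$ is a constant plus an average of $n$ i.i.d. variables in $[-2B,2B]$, and (1) with $b=2B$ gives
$$\mathbb P\big(G(q,w)\le0\big)\le\frac{\delta}{2|\mathcal W||\mathcal Q|}.$$

*A bad output requires one of these events.* Since $w_f^*\in\mathcal W$ and $q^\pi\in\mathcal Q$,
$$\widehat L(\widehat q,w_f^*)\le\max_{w\in\mathcal W}\widehat L(\widehat q,w)\le\max_{w\in\mathcal W}\widehat L(q^\pi,w),$$
so $G(\widehat q,w)\le0$ for some $w\in\mathcal W$. There are at most $|\mathcal Q||\mathcal W|$ pairs $(q,w)$ with $q$ bad, so $\widehat q$ is bad with probability at most $\delta/2$. ∎

### A.2 Proof of Proposition 2

Take one state and one action, $\gamma=0$, Bernoulli$(1/2)$ rewards, and $f(x)=x^2/2$. Then $q^\pi=\frac12$, and (3) gives $w_f^*=\frac12$. Put
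$$h=\tfrac12n^{-1/4},\qquad\mathcal Q=\{\tfrac12,\tfrac12+h\},\qquad\mathcal W=\{\tfrac12,1\}.$$
Assumptions 1–3 hold with the stated constants.

With $z=\frac1n\sum_ir_i-\frac12$, the loss is $\widehat L(q,w)=\frac12q^2+w(\frac12+z-q)$. Hence
$$\widehat L(\tfrac12,1)=\tfrac18+z,\qquad\widehat L(\tfrac12+h,\tfrac12)=\tfrac18+\tfrac{z+h^2}{2},\qquad\widehat L(\tfrac12+h,1)=\tfrac18+z-\tfrac{h(1-h)}{2}.$$
If $z>h^2$, the first value strictly exceeds the other two, so $\widehat q=\frac12+h$. This event is the same as $2\sqrt n\,z>\frac12$. By the central limit theorem, its probability tends to $\mathbb P(N(0,1)>\frac12)>0.308$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 3

Call $w\in\mathcal W$ *bad* if $\|w-w^\pi\|_{2,\eta}^2>4(\epsilon_1+\epsilon_0)/M$. Fix a bad $w$ and any $q\in\mathcal Q$, and set $G(w,q)=\widehat L^w(q_f^*,w)-\widehat L^w(q,w^\pi)$. By (4), (5) and Assumption 1,
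$$\mathbb E\,G(w,q)=\mathbb E_\eta\big[f(w)-f(w^\pi)-f'(w^\pi)(w-w^\pi)\big]>2\epsilon_1+2\epsilon_0.$$

Up to an additive constant, $G(w,q)=X(w,q)+Y(q)$, where:

- $X(w,q)$ averages $n$ i.i.d. transition terms, each of absolute value at most $2(1+\gamma)C_{\mathcal W}C_{\mathcal Q}$;
- $Y(q)$ averages the $n_0$ i.i.d. terms $(1-\gamma)\big(q_f^*(s_{0,j},\pi)-q(s_{0,j},\pi)\big)$, each of absolute value at most $2(1-\gamma)C_{\mathcal Q}$.

Thus $G(w,q)\le0$ forces
$$X(w,q)<\mathbb E X(w,q)-2\epsilon_1\qquad\text{or}\qquad Y(q)<\mathbb E Y(q)-2\epsilon_0.$$
By (1), these events have probabilities at most $\delta/(4|\mathcal Q||\mathcal W|)$ and $\delta/(4|\mathcal Q|)$, respectively. There are at most $|\mathcal Q||\mathcal W|$ events of the first kind and $|\mathcal Q|$ of the second, so their union has probability at most $\delta/2$.

Finally, Assumption 4 gives
$$\widehat L^w(q_f^*,\widehat w)\le\max_{q\in\mathcal Q}\widehat L^w(q,\widehat w)\le\max_{q\in\mathcal Q}\widehat L^w(q,w^\pi),$$
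so $G(\widehat w,q)\le0$ for some $q\in\mathcal Q$. Therefore $\widehat w$ can be bad only on that union. ∎
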